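# The exact convexity hypothesis in König's minimax theorem

Claude

*Autonomous unpublished manuscript*

Let $X$ be a compact space, $Y$ a set, and $f:X\times Y\to\mathbf R$ a function which is upper semicontinuous in $x$. Suppose that $f$ is König-concave in $x$: for any $x_1,x_2$ there is $x_3$ with $f(x_3,\cdot)\ge\frac12f(x_1,\cdot)+\frac12f(x_2,\cdot)$. A *mixture* is a finitely supported probability $t$ on $Y$. It is *dominated* if $f(\cdot,y^*)\le\sum_yt(y)f(\cdot,y)$ for some $y^*\in Y$. The equality

$$\inf_{y\in Y}\sup_{x\in X}f(x,y)=\sup_{x\in X}\inf_{y\in Y}f(x,y)\tag{$*$}$$

holds if the midpoint of every pair is dominated (König [1], extending Ky Fan [2]). By the main theorem of Stachó [3, 4.2 and 4.3], it also holds if the dominated mixtures are dense in the finest locally convex topology.

König's theorem has been extended in two other directions. Irle [4] and Simons [5] replaced the midpoint by nonlinear conditions on pairs of points. Such conditions were combined with connectedness, in the spirit of Terkelsen [6], by Kindler [7], König [8], Simons [9], Oettli and Schläger [10], and Lin and Cheng [11]. Secondly, Kassay and Kolumbán [12], Stefanescu [13] and recently Bachir [14] work with conditions of the type now called infsup-convexity. This notion requires that mixing should not change the upper value, and it leaves open which domination hypotheses guarantee that.

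In this note we determine **all** sets of mixtures that can replace König's midpoints and Stachó's dense set. Domination of the members of a set $T$ implies $(*)$, for all $X$ and $f$ as above, if and only if the following holds (Theorem 4.1):

> *whenever $A,B\subset Y$ are disjoint and $\varepsilon:Y\to[0,\infty)$ has infimum $0$ on each of them, some $t\in T$ satisfies $\sum_yt(y)\varepsilon(y)<\min\{t(A),t(B)\}$.*

With $A,B$ closed and $\varepsilon$ lower semicontinuous, the same condition is exact for functions that are lower semicontinuous on a topological space $Y$. It is also exact for the compact variable (Theorem 4.2). We further characterize the families of nonlinear two-point means that force $(*)$ for semicontinuous functions which are quasi-concave on a compact convex $X$ (Theorem 4.3). This weakens the uniformity required in Simons' upward-downward theorem (Corollary 4.4). Necessity always refers to the validity of $(*)$ for a whole class of functions, not for a single $f$.

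The sufficiency parts all come from Theorem 3.3, which allows arbitrary means. That theorem contains Sion's theorem [15] as well as König's, and so it bears on the question of König-type extensions of Sion's theorem raised in [3]. Unifications of topological and algebraic minimax theorems are already given in [8]–[10]. What we add is the treatment of arbitrary families of mixtures and means, together with the exact criteria.

## 1. On splits and monotone families of sublevel sets

Let $Y$ be a non-empty topological space. No separation axiom is assumed anywhere in this note, and a set without a topology is given the discrete one. We abbreviate lower and upper semicontinuous to lsc and usc.

**1.1. DEFINITION.** A *mean* on $Y$ is a map $m:\mathbf R^Y\to\mathbf R$ such that $m(u)\le m(v)$ for $u\le v$ and $m(c)=c$ for constants $c$.

Let $\mathcal U$ be a family of real functions on $Y$. It *realizes* $m$ if for every $\eta>0$ there is $y\in Y$ with
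$$u(y)\le m(u)+\eta\qquad(u\in\mathcal U).$$
Two points $a,b$ are *linked* for $\mathcal U$ if they lie in a connected set $\Gamma\subset Y$ such that $u\le\max\{u(a),u(b)\}$ on $\Gamma$ for all $u\in\mathcal U$.

Let $\widehat{\mathcal U}$ consist of the real-valued functions that are pointwise suprema of members of $\mathcal U$ and constants. The inequalities in 1.1 pass from $\mathcal U$ to $\widehat{\mathcal U}$, with the same $y$ and the same $\Gamma$. For the first inequality this follows from the monotonicity of $m$. If the members of $\mathcal U$ are lsc, so are those of $\widehat{\mathcal U}$.

**1.2. DEFINITION.** A *split* of $Y$ is a triple $(A,B,\varepsilon)$, where $A,B$ are disjoint non-empty closed sets and $\varepsilon:Y\to[0,\infty)$ is lsc with $\inf_A\varepsilon=\inf_B\varepsilon=0$. We write $\varepsilon^\circ:=\varepsilon\cdot1_{Y\setminus(A\cup B)}$.

A family of means *bridges* the split if, for all $c,\gamma\in\mathbf R$ and $\lambda,\mu,K>0$, it contains a mean $m$ such that

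$$m(c+\lambda1_A+\varepsilon)+K\sigma<c+\lambda,\qquad m(c+\mu1_B+\varepsilon)+K\sigma<c+\mu,\tag{1.3}$$

where $\sigma:=m(\gamma+\varepsilon^\circ)-\gamma\ge0$.

A family $\mathcal U$ of lsc real functions on $Y$ is *bridged* if the means it realizes bridge every split in which no point of $A$ is linked with a point of $B$.

The following lemma will be applied once in each variable. Its proof works at a level where two value functions are differentiable. This device is familiar from Clarke's treatment of calmness [16].

**1.4. LEMMA.** *Let $\mathcal U$ be bridged and let $I$ be a non-empty open interval. For $\gamma\in I$ let $p_\gamma,q_\gamma,r_\gamma\in\widehat{\mathcal U}$ be pointwise non-increasing in $\gamma$, and let $c_\gamma\in\mathbf R$ be non-decreasing in $\gamma$. Put*
$$A_\gamma:=\{r_\gamma\le\gamma,\ q_\gamma\le c_\gamma\},\qquad B_\gamma:=\{r_\gamma\le\gamma,\ p_\gamma\le c_\gamma\}.$$
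*Then the following cannot both hold:*

(i) *for all $\gamma\in I$ the sets $A_\gamma,B_\gamma$ are non-empty, $g(\gamma):=\inf_{A_\gamma}p_\gamma>c_\gamma$ and $h(\gamma):=\inf_{B_\gamma}q_\gamma>c_\gamma$;*

(ii) *$\{r_\gamma<\gamma'\}\subset A_{\gamma'}\cup B_{\gamma'}$ whenever $\gamma<\gamma'$ in $I$.*

PROOF. Assume both. The sets $A_\gamma,B_\gamma$ are closed and increase with $\gamma$, and they are disjoint by (i). The functions $g,h$ are finite and non-increasing. By Lebesgue's theorem, monotone functions are differentiable almost everywhere, so we may fix $\gamma\in I$ at which both are differentiable. Write $A,B,p,q,r,c$ for the objects with index $\gamma$, and put $\lambda:=g(\gamma)-c>0$ and $\mu:=h(\gamma)-c>0$.

Fix $\gamma_1\in I$ with $\gamma_1>\gamma$. The difference quotients of $g$ and $h$ at $\gamma$ are bounded on $(\gamma,\gamma_1]$. Hence there is $K\ge\lambda/(\gamma_1-\gamma)$ such that

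$$g(\gamma')\ge c+\lambda-K(\gamma'-\gamma),\qquad h(\gamma')\ge c+\mu-K(\gamma'-\gamma)\qquad(\gamma\le\gamma'\le\gamma_1).\tag{1.5}$$

Define
$$\varepsilon:=\max\{0,\ r-\gamma,\ p-c-\lambda1_A,\ q-c-\mu1_B\}.$$
This function is lsc because $A$ and $B$ are closed. It equals $p-g(\gamma)$ on $A$ and $q-h(\gamma)$ on $B$. Thus $(A,B,\varepsilon)$ is a split. Since $r\le\gamma$ on $A\cup B$, we have

$$p\le c+\lambda1_A+\varepsilon,\qquad q\le c+\mu1_B+\varepsilon,\qquad r\le\gamma+\varepsilon^\circ.\tag{1.6}$$

Suppose that $a\in A$ and $b\in B$ were linked by $\Gamma$. Then $r\le\gamma$ on $\Gamma$. By (ii), the connected set $\Gamma$ would be covered by the disjoint closed sets $A_{\gamma_1},B_{\gamma_1}$, and it would meet both. So no such pair is linked, and $\mathcal U$ realizes a mean $m$ satisfying (1.3).

As $m(c+\lambda1_A+\varepsilon)\ge c$, we get $K\sigma<\lambda$, whence $\gamma+\sigma<\gamma_1$. Take $\eta>0$ so small that $\gamma':=\gamma+\sigma+2\eta\le\gamma_1$ and that both inequalities (1.3) remain true after adding $(1+2K)\eta$ to their left sides. Let $y$ be the point provided by 1.1 for $m$ and $\eta$. By (1.6) and (1.5),
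$$r(y)\le\gamma+\sigma+\eta<\gamma',$$
$$p(y)<c+\lambda-K(\sigma+2\eta)\le g(\gamma'),\qquad q(y)<c+\mu-K(\sigma+2\eta)\le h(\gamma').$$
The first line and (ii) give $y\in A_{\gamma'}\cup B_{\gamma'}$. Since $p_{\gamma'}\le p$ and $q_{\gamma'}\le q$, the second line excludes $y$ from both sets. This is a contradiction. ∎

## 2. König sets

As in [3], $\operatorname{co}(Y)$ is the set of mixtures on $Y$ and $1_y$ is the point mass at $y$. Each $t\in\operatorname{co}(Y)$ is regarded as the mean $t(u):=\sum_yt(y)u(y)$, and $t(A):=t(1_A)$.

**2.1. DEFINITION.** A set $T\subset\operatorname{co}(Y)$ is a *König set* if for every split $(A,B,\varepsilon)$ of $Y$ there is $t\in T$ with
$$t(\varepsilon)<\min\{t(A),t(B)\}.$$

For $L\ge1$ we also use the mean
$$t^L(u):=\max\{w(u):w\in\operatorname{co}(Y),\ t/L\le w\le Lt\}.$$
Thus $t^1=t$. Realization of $t^L$ by the functions $f(x,\cdot)$ is a weak form of domination, in which the weights may depend on $x$ within a factor $L$.

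**2.2. LEMMA.** *Let $T\subset\operatorname{co}(Y)$, let $L\ge1$ and let $(A,B,\varepsilon)$ be a split. Suppose that for every $N>0$ some $t\in T$ satisfies $Nt(\varepsilon)<\min\{t(A),t(B)\}$. Then $\{t^L:t\in T\}$ bridges this split. In particular, if $T$ is a König set, this family bridges every split.*

PROOF. Given $c,\gamma,\lambda,\mu,K$, choose $t$ for $N:=L^2(1+K)/\min\{\lambda,\mu\}$, and let $m:=t^L$. Every $w$ in the definition of $t^L$ satisfies $w(\varepsilon)\le Lt(\varepsilon)$ and $w(A)\le1-t(B)/L$. Hence $\sigma\le Lt(\varepsilon)$ and
$$m(c+\lambda1_A+\varepsilon)+K\sigma\le c+\lambda-\lambda t(B)/L+L(1+K)t(\varepsilon)<c+\lambda.$$
The other inequality in (1.3) is symmetric. For the last assertion, apply 2.1 to the split $(A,B,N\varepsilon)$. ∎

**2.3. REMARK.** (i) Let $\delta>0$, and suppose that for any $a\ne b$ the set $T$ contains a mixture of $a$ and $b$ with both weights at least $\delta$. Then $T$ is a König set: choose $a\in A$ and $b\in B$ at which $\varepsilon<\delta$. In particular, the midpoints form a König set.

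(ii) Let $\tau_Y$ be the finest locally convex topology on the space of finitely supported functions on $Y$. All linear functionals are $\tau_Y$-continuous, so the inequality in 2.1 defines a relatively open subset of $\operatorname{co}(Y)$. Hence $T$ is a König set if and only if its $\tau_Y$-closure is one. In particular, dense sets are König sets.

(iii) If $Y$ is compact, the function $\varepsilon$ of a split has a zero in $A$ and a zero in $B$. It is then enough that the $\tau_Y$-closure of $T$ contain, for any $a\ne b$, some mixture of $a$ and $b$ with both weights positive.

For a discrete space we can say exactly how far the weights in (i) may degenerate.

**2.4. PROPOSITION.** *Let $Y$ be discrete. For $a\ne b$ let $w(a,b)\in(0,1)$ be given, with $w(a,b)+w(b,a)=1$, and put*
$$T_w:=\{w(b,a)1_a+w(a,b)1_b:a\ne b\}.$$
*Then $T_w$ fails to be a König set if and only if there are sequences $(a_k)$, $(b_j)$ in $Y$ such that, for all $j,k\ge1$, we have $a_k\ne b_j$ and*
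$$w(a_k,b_j)\le1/k\quad\text{or}\quad w(b_j,a_k)\le1/j.$$

PROOF. Suppose that a split satisfies $t(\varepsilon)\ge\min\{t(A),t(B)\}$ for all $t\in T_w$. Choose $a_k\in A$ and $b_j\in B$ with $\varepsilon(a_k)\le1/(2k)$ and $\varepsilon(b_j)\le1/(2j)$. Let $\omega:=w(a_k,b_j)$. If $\omega\le1/2$, then
$$\omega\le(1-\omega)\varepsilon(a_k)+\omega\varepsilon(b_j)\le\frac1{2k}+\frac\omega2,$$
so $\omega\le1/k$. If $\omega>1/2$, the same argument gives $1-\omega\le1/j$.

Conversely, given the sequences, let $A$ and $B$ be their ranges. Put $\varepsilon(a):=\inf\{2/k:a_k=a\}$ on $A$, $\varepsilon(b):=\inf\{2/j:b_j=b\}$ on $B$, and $\varepsilon:=0$ elsewhere. This is a split. Only a mixture $t$ of some $a\in A$ and $b\in B$ could satisfy the inequality in 2.1.

Let $\omega:=w(a,b)$. Either $\omega\le1/k$ for all $k$ with $a_k=a$, or $1-\omega\le1/j$ for all $j$ with $b_j=b$. Thus $\varepsilon(a)\ge2\omega$ or $\varepsilon(b)\ge2(1-\omega)$. In both cases $t(\varepsilon)\ge2\omega(1-\omega)\ge\min\{\omega,1-\omega\}$. ∎

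**2.5. EXAMPLES.** Let $Y=\mathbf N$ and let $\delta:\mathbf N\to(0,1/2]$ be arbitrary.

(i) In each pair $a<b$, give the weight $\delta(a)$ to the *smaller* point. The resulting set is a König set, however fast $\delta$ tends to $0$. Indeed, suppose there were sequences as in 2.4. By symmetry, let $a_k$ be the least of all their terms with index at least $3$. For $j\ge3$ we have $w(a_k,b_j)\ge1/2>1/k$. Hence $\delta(a_k)=w(b_j,a_k)\le1/j$ for all $j\ge3$, which is impossible.

(ii) Give instead the weight $\delta(b)$ to the *larger* point. The resulting set is a König set if and only if $\inf\delta>0$. Sufficiency is 2.3(i). If $\inf\delta=0$, choose $a_1<b_1<a_2<b_2<\cdots$ with $\delta(a_k),\delta(b_k)\le1/k$, and apply 2.4.

(iii) Fix $n\ge3$ and any $w$ as in 2.4. Adjoin to $T_w$ the uniform distributions on all $n$-element sets. The result is a König set. If $\varepsilon$ has zeros in both $A$ and $B$, a member of $T_w$ serves. Otherwise one of the two sets, say $B$, contains infinitely many points with $\varepsilon<1/n$. We then use $n-1$ of these and one point of $A$ with $\varepsilon<1/n$.

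The uniform distributions alone do not form a König set, as the split $(\{a\},\{b\},1_{Y\setminus\{a,b\}})$ shows. So two hypotheses that are each insufficient can be sufficient together.

## 3. The minimax theorem via splits

**3.1. DEFINITION.** From now on $X$ is a non-empty compact space. We call $f:X\times Y\to\mathbf R$ *semicontinuous* if every $f(\cdot,y)$ is usc and every $f(x,\cdot)$ is lsc. The second requirement is void for discrete $Y$. For finite $F\subset Y$ and $\gamma\in\mathbf R$ put
$$Z(F,\gamma):=\{x\in X:f(x,y)\ge\gamma\text{ for all }y\in F\}.$$
We consider the following two conditions.

**(Y)** The family $\{f(x,\cdot):x\in X\}$ is bridged on $Y$.

**(X)** Either the family $\{-f(\cdot,y):y\in F\}$ is bridged on $X$ for every finite $F\ne\emptyset$, or all the sets $Z(F,\gamma)$ with $F\neq\emptyset$ are connected (possibly empty).

By 2.2 and 2.3(i), a semicontinuous function that is König-concave in $x$ satisfies (X).

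Kindler [7] observed that algebraic conditions force a substitute for connectedness. The next statement is of this kind. It is a variant of Simons' pseudoconnectedness [9], and the use of different levels also occurs in [10].

**3.2. PROPOSITION.** *Let $f$ be semicontinuous and satisfy* (X). *Let $F\subset Y$ be finite and non-empty, let $\delta<\gamma$, and let $P:=Z(\{y_1\},\alpha)$ and $Q:=Z(\{y_2\},\alpha)$ for some $y_1,y_2\in Y$ and $\alpha\in\mathbf R$. If*
$$Z(F,\delta)\subset P\cup Q\quad\text{and}\quad Z(F,\delta)\cap P\cap Q=\emptyset,$$
*then $Z(F,\gamma)\subset P$ or $Z(F,\gamma)\subset Q$.*

PROOF. The sets $P,Q$ are closed, so the claim is clear if $Z(F,\gamma)$ is connected. Assume the first alternative in (X), and suppose that $Z(F,\gamma)$ meets both $P$ and $Q$.

We apply 1.4 on the space $X$ to the family $\{-f(\cdot,y):y\in F\cup\{y_1,y_2\}\}$ and the interval $I:=(-\gamma,-\delta)$. The data do not depend on $s\in I$:
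$$r_s:=\max_{y\in F}\big(-f(\cdot,y)\big),\qquad q_s:=-f(\cdot,y_1),\qquad p_s:=-f(\cdot,y_2),\qquad c_s:=-\alpha.$$
The sets $A_s=Z(F,-s)\cap P$ and $B_s=Z(F,-s)\cap Q$ are non-empty and compact. Their union is $Z(F,-s)$, which gives 1.4(ii).

The lsc function $p_s$ attains its minimum over $A_s$, necessarily at a point outside $Q$. This minimum therefore exceeds $-\alpha$. The same holds for $q_s$ on $B_s$. Thus 1.4(i) holds too, a contradiction. ∎

**3.3. THEOREM.** *Let $X$ be compact and let $f:X\times Y\to\mathbf R$ be semicontinuous. If $f$ satisfies* (X) *and* (Y), *then $(*)$ holds.*

PROOF. Each $f(\cdot,y)$ attains its maximum, so $v:=\inf_y\sup_xf(x,y)<\infty$. The inequality $\sup_x\inf_yf\le v$ is trivial, and we may assume $v>-\infty$. By compactness it suffices to prove that $Z(F,\alpha)\ne\emptyset$ for all $\alpha<v$ and all finite $F\ne\emptyset$. As usual in the level set method (cf. [6], [17]), we use induction on $|F|$. The case $|F|=1$ is clear.

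Assume the claim for sets with at most $n$ elements and for all levels below $v$. Let $F=F_0\cup\{y_1,y_2\}$ with $|F_0|=n-1$, and suppose that $Z(F,\alpha)=\emptyset$ for some $\alpha<v$. Fix $\beta\in(\alpha,v)$. Write
$$Z_\gamma:=Z(F_0,\gamma),\qquad P:=Z(\{y_1\},\alpha),\qquad Q:=Z(\{y_2\},\alpha),$$
so that $Z_\alpha\cap P\cap Q=\emptyset$.

For $E\subset X$ let $[E]:=\max\{\alpha,\sup_{x\in E}f(x,\cdot)\}$, with $[\emptyset]:=\alpha$. These are real-valued functions on $Y$, and they belong to $\widehat{\mathcal U}$ for $\mathcal U:=\{f(x,\cdot):x\in X\}$. For $\gamma\in I:=(\alpha,\beta)$ put
$$p_\gamma:=[Z_\gamma\setminus Q],\qquad q_\gamma:=[Z_\gamma\setminus P],\qquad r_\gamma:=[Z_\gamma\setminus(P\cup Q)],\qquad c_\gamma:=\gamma.$$
These data have the monotonicity required in 1.4. Since $r_\gamma\le\min\{p_\gamma,q_\gamma\}$, we have $A_\gamma=\{q_\gamma\le\gamma\}$ and $B_\gamma=\{p_\gamma\le\gamma\}$.

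We verify 1.4(i). As $q_\gamma(y_1)=p_\gamma(y_2)=\alpha$, we have $y_1\in A_\gamma$ and $y_2\in B_\gamma$. For any $y\in Y$, the induction hypothesis provides a point of $Z(F_0\cup\{y\},\beta)$. It lies in $Z_\gamma$ and outside at least one of $P,Q$. Hence $\max\{p_\gamma(y),q_\gamma(y)\}\ge\beta$. It follows that $g(\gamma),h(\gamma)\ge\beta>\gamma$.

We verify 1.4(ii). Let $\gamma<\gamma'$ in $I$ and $r_\gamma(y)<\gamma'$. Choose $\delta$ with $\max\{\gamma,r_\gamma(y)\}<\delta<\gamma'$. The set $Z(F_0\cup\{y\},\delta)$ is contained in $Z_\gamma$, so it misses $P\cap Q$. It is contained in $P\cup Q$ because $\delta>r_\gamma(y)$. By 3.2, the set $Z(F_0\cup\{y\},\gamma')$ lies in $P$ or in $Q$. In the first case $f(x,y)<\gamma'$ for all $x\in Z_{\gamma'}\setminus P$, so $y\in A_{\gamma'}$. In the second case $y\in B_{\gamma'}$.

Since $\mathcal U$ is bridged, this contradicts 1.4 and completes the induction. ∎

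We call $s\in\operatorname{co}(X)$ *dominated* if $f(x^*,\cdot)\ge\sum_xs(x)f(x,\cdot)$ for some $x^*\in X$.

**3.4. COROLLARY.** *Let $X$ be compact and $f$ semicontinuous. If the dominated mixtures on $X$ and the dominated mixtures on $Y$ both form König sets, then $(*)$ holds.*

PROOF. Lemma 2.2 with $L=1$ gives (X) and (Y). ∎

By 2.3, this contains König's theorem and Theorem 4.2 of [3]. It also contains Corollary 4.4 of [3], where density is assumed on both sides, and it replaces the continuity assumed there by upper semicontinuity.

**3.5. COROLLARY.** *Let $X$ be compact and $f$ semicontinuous. Suppose that any two points of $Y$ are linked for $\{f(x,\cdot):x\in X\}$ or have a dominated midpoint. Suppose also that any two points of $X$ are linked for $\{-f(\cdot,y):y\in Y\}$ or have a dominated midpoint. Then $(*)$ holds.*

PROOF. Consider a split of $Y$ with no linked pair in $A\times B$. The midpoints of all these pairs are dominated, and by 2.2 they bridge the split. This proves (Y). The same argument gives (X), since points linked for a family are linked for each of its subfamilies. ∎

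Sion's theorem is the case in which all pairs are linked by segments. König's is the case in which all midpoints are dominated.

## 4. Exact conditions

**4.1. THEOREM.** *Let $Y$ be a non-empty topological space and $T\subset\operatorname{co}(Y)$. The following are equivalent.*

(i) *$T$ is a König set.*

(ii) *$(*)$ holds for every compact $X$ and every semicontinuous $f$ with* (X) *such that, for some $L\ge1$, the family $\{f(x,\cdot):x\in X\}$ realizes all the means $t^L$, $t\in T$.*

(iii) *$(*)$ holds for every compact $X$ and every semicontinuous $f$, König-concave in $x$, for which all members of $T$ are dominated.*

(iv) *$(*)$ holds for $X=[0,1]$ and every semicontinuous $f$, affine in $x$, for which all members of $T$ are dominated.*

PROOF. The implication (i)⇒(ii) follows from 2.2 and 3.3. The implications (ii)⇒(iii)⇒(iv) are specializations.

Suppose (i) fails. Then there is a split with $t(\varepsilon)\ge\min\{t(A),t(B)\}$ for all $t\in T$. Consider the lsc functions
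$$u:=1-1_A+2\varepsilon,\qquad v:=1-1_B+2\varepsilon.$$
We claim that for each $t\in T$ there is $y^*\in Y$ with $u(y^*)\le t(u)$ and $v(y^*)\le t(v)$. By symmetry we may assume $t(B)\le t(\varepsilon)$.

If $t(\varepsilon)>0$, choose $y^*\in A$ with $2\varepsilon(y^*)\le t(\varepsilon)$. Then
$$u(y^*)\le t(\varepsilon)\le t(u),\qquad v(y^*)\le1+t(\varepsilon)\le1-t(B)+2t(\varepsilon)=t(v).$$
If $t(\varepsilon)=0$, then also $t(B)=0$, so $v=1$ on the support of $t$. In this case let $y^*$ minimize $u$ over that support. The claim is proved.

Put $f(x,y):=(1-x)u(y)+xv(y)$ for $x\in[0,1]$. By the claim, every $t\in T$ is dominated. Since $A\cap B=\emptyset$, we have $\max\{u,v\}\ge1$, and hence $\inf_y\sup_xf\ge1$. On the other hand, $f(x,\cdot)=x+2\varepsilon$ on $A$ and $f(x,\cdot)=1-x+2\varepsilon$ on $B$. Hence $\sup_x\inf_yf\le1/2$, and (iv) fails. ∎

For discrete $Y$, the equivalence of (i) and (iii) is the result announced in the introduction. Together with 2.4 it decides which pair-dependent weights may replace $1/2$ in König's theorem. For instance, the weights of 2.5(i) always may, while those of 2.5(ii) may only when $\inf\delta>0$.

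The same condition governs the compact variable.

**4.2. THEOREM.** *Let $X$ be a non-empty compact space and $S\subset\operatorname{co}(X)$. The following are equivalent.*

(i) *$S$ is a König set.*

(ii) *$(*)$ holds for every $Y$ and every semicontinuous $f$ with* (Y) *for which all members of $S$ are dominated.*

(iii) *$(*)$ holds for $Y=[0,1]$ and every semicontinuous $f$, affine in $y$, for which all members of $S$ are dominated.*

PROOF. Again (i)⇒(ii) follows from 2.2 and 3.3. The implication (ii)⇒(iii) holds because functions affine in $y$ satisfy (Y).

If (i) fails, construct $u,v$ on $X$ as in the preceding proof, and put $f(x,y):=-(1-y)u(x)-yv(x)$. This function is semicontinuous and all members of $S$ are dominated. However, $\sup_x\inf_yf\le-1$ and $\inf_y\sup_xf\ge-1/2$. ∎

We turn to nonlinear hypotheses. A *two-point mean* with *base points* $a,b$ is a mean of the form $m(u)=M(u(a),u(b))$, where $M:\mathbf R^2\to\mathbf R$ is non-decreasing in each variable and $M(s,s)=s$. Its value lies between $u(a)$ and $u(b)$. No continuity is required, and $M$ may vary from one member of a family to another.

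**4.3. THEOREM.** *Let $\mathcal T$ be a family of two-point means on a non-empty topological space $Y$. The following are equivalent.*

(i) *For every split $(A,B,\varepsilon)$, every $c\in\mathbf R$ and all $\lambda,\mu>0$, some $m\in\mathcal T$ with one base point in $A$ and the other in $B$ satisfies*
$$m(c+\lambda1_A+\varepsilon)<c+\lambda,\qquad m(c+\mu1_B+\varepsilon)<c+\mu.$$

(ii) *$(*)$ holds for every compact $X$ and every semicontinuous $f$ with* (X) *such that $\{f(x,\cdot):x\in X\}$ realizes all members of $\mathcal T$.*

(iii) *$(*)$ holds for $X=[0,1]$ and every semicontinuous $f$, quasi-concave in $x$, such that $\{f(x,\cdot):x\in X\}$ realizes all members of $\mathcal T$.*

PROOF. The function $\varepsilon^\circ$ vanishes at the base points of the mean in (i), so $\sigma=0$ in (1.3). Thus (i) implies that $\mathcal T$ bridges every split, and (ii) follows from 3.3. Quasi-concavity makes the sets $Z(F,\gamma)$ convex, so (ii)⇒(iii).

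Suppose (i) fails for $(A,B,\varepsilon)$, $c$, $\lambda$, $\mu$. Let the pair of functions $(\varphi,\psi)$ equal $(\lambda,0)$ on $A$, $(0,\mu)$ on $B$, and $(\lambda+\mu,\lambda+\mu)$ elsewhere. Their sublevel sets are among $\emptyset,A,B,A\cup B,Y$, so both functions are lsc. Put
$$p:=c+\varphi+\varepsilon,\qquad q:=c+\psi+\varepsilon,\qquad r:=\min\{p,q\}.$$
Define $f(0,\cdot):=p$, $f(1,\cdot):=q$, and $f(x,\cdot):=r$ for $0<x<1$. Each set $\{x:f(x,y)\ge\gamma\}$ is one of $\emptyset,\{0\},\{1\},[0,1]$. So $f$ is semicontinuous and quasi-concave in $x$. Moreover,
$$\sup_x\inf_yf=c<c+\min\{\lambda,\mu\}\le\inf_y\sup_xf.$$

It remains to show that each $m\in\mathcal T$ is realized. If no base point of $m$ lies in $B$, then $m(p)\ge c+\lambda$. If none lies in $A$, then $m(q)\ge c+\mu$. In the remaining case one of these two inequalities holds by the failure of (i).

By symmetry assume $m(p)\ge c+\lambda$. Given $\eta>0$, choose $a\in A$ with $\varepsilon(a)\le\eta$. Then
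$$p(a)\le m(p)+\eta,\qquad q(a)=r(a)\le c+\eta\le m(r)+\eta\le m(q)+\eta.$$
So $m$ is realized, and (iii) fails. ∎

As an application we weaken the upward condition of [5]. Hypothesis (a) below is a weak form of the downward condition, of the kind used in [9] and [11].

**4.4. COROLLARY.** *Let $X$ be compact, let $Y$ be a well-ordered set, and let $f$ be usc in $x$. Assume the following.*

(a) *For $x_1,x_2\in X$ and finite $F\subset Y$ there is $x_3\in X$ with $f(x_3,y)\ge\min\{f(x_1,y),f(x_2,y)\}$ for all $y\in F$, the inequality being strict when $f(x_1,y)\ne f(x_2,y)$.*

(b) *For every $\theta>0$ there are $\delta>0$ and numbers $\delta_a>0$ $(a\in Y)$ such that, whenever $a<b$, some $y\in Y$ satisfies $f(\cdot,y)\le\max\{f(\cdot,a),f(\cdot,b)\}$ and, for all $x$,*
$$f(x,y)\le f(x,a)-\delta\quad\text{if }f(x,a)\ge f(x,b)+\theta,$$
$$f(x,y)\le f(x,b)-\delta_a\quad\text{if }f(x,b)\ge f(x,a)+\theta.$$

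*Then $(*)$ holds.*

PROOF. Give $Y$ the discrete topology. To check (X), fix $F$ and a split of $X$. By compactness, $\varepsilon$ has zeros $x_1\in A$ and $x_2\in B$. By (a) and the finiteness of $F$, for some $\kappa>0$ the family $\{-f(\cdot,y):y\in F\}$ realizes the two-point mean with base points $x_1,x_2$ and
$$M(s,s'):=\max\big\{\min\{s,s'\},\ \max\{s,s'\}-\kappa\big\}.$$
Since $M(c+\lambda,c)<c+\lambda$ and $M(c,c+\mu)<c+\mu$, this mean satisfies (1.3), with $\sigma=0$.

By (b), for every $\theta>0$ and $a<b$ the functions $f(x,\cdot)$ realize the two-point mean with base points $a,b$ and
$$M_{\theta,a}(s,s'):=\max\big\{\min\{s,s'+\theta\},\ \min\{s',s+\theta\},\ s-\delta,\ s'-\delta_a\big\}.$$
Here we use that $M_{\theta,a}(s,s')=\max\{s,s'\}$ when $|s-s'|\le\theta$.

We verify 4.3(i) for these means. Given a split of $Y$ and $c,\lambda,\mu$, put $\theta:=\min\{\lambda,\mu\}/2$. Let $a$ be the first point of $A\cup B$ with $\varepsilon(a)<\min\{\theta,\delta\}$. By symmetry assume $a\in A$. Choose $b\in B$ with $\varepsilon(b)<\min\{\theta,\delta,\delta_a\}$. Then $a<b$, and comparing the four terms of $M_{\theta,a}$ one by one gives
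$$M_{\theta,a}\big(c+\lambda+\varepsilon(a),\,c+\varepsilon(b)\big)<c+\lambda,\qquad M_{\theta,a}\big(c+\varepsilon(a),\,c+\mu+\varepsilon(b)\big)<c+\mu.$$
Now 4.3 yields $(*)$. ∎

**4.5. REMARK.** Simons' upward condition is (b) with $\delta_a=\delta$ for all $a$, and the ordering then plays no role. In 4.4 the numbers $\delta_a$ may have infimum $0$. They cannot be allowed to depend on the later point $b$ instead of $a$. Indeed, domination of the mixtures in 2.5(ii) implies that modified condition, with the constants $\theta/2$ and $\theta\delta(b)$ attached to the two points in the opposite way; and in either arrangement the decisive test is 4.3(i). For the arrangement in (b), take $Y=\mathbf N$ and, for $a<b$, give the weight $1/(2b)$ to $a$. Domination of these mixtures implies (b) with $\delta=\theta/2$ and with $\theta/(2b)$ in place of $\delta_a$. This particular family satisfies 2.1 only if it passes the test of 2.4. To obtain a definite counterexample we use the mixtures of 2.5(ii) with $\inf\delta=0$, and so we claim only the following narrower statement: by 4.1, the conclusion of 4.4 can fail if the constant $\delta$ in (b) is allowed to depend on the pair and $\delta_a$ is allowed to depend on $b$.

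We have proved necessity for families of mixtures and for families of two-point means. For arbitrary nonlinear means involving three or more points, Theorem 3.3 gives a sufficient condition only.
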